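# Meritocracy on a Wealth Ladder: When the Fixed Point Is Unique, and Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A university sees a score that mixes talent with family wealth, and makes Bayesian admission decisions that shape the wealth of the next generation. If it cares only about talent, can two equally talented populations remain forever at different levels of wealth? Acharya et al. (2022) showed that they cannot when talent is Gaussian and wealth is redrawn in every generation from a Gaussian of fixed variance.

We let the whole wealth distribution evolve. Families move on a finite ladder of wealth classes, at most one step per generation, and wealth within a class is Gaussian. Talent may have any non-degenerate distribution with a finite mean. We prove that selection on talent alone yields a single fixed point, for every ladder and every non-trivial threshold, **if and only if talent is Gaussian or an affine image of an Erlang variable**. For every other distribution, some threshold and ladder have two attracting fixed points whose mean wealths differ by almost the full height of the ladder.

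We then study interventions. For Gaussian or Erlang talent, uniqueness holds on all ladders exactly when the score puts no more weight on talent than the university's objective does. In that regime, populations remain equal at every fixed point under a capacity constraint. Under a regularity condition, slow belief updating also makes the fixed point locally attracting. The only score in our family that guarantees uniqueness for all talent distributions is the one that matches the objective.

## 1 Introduction

A university that values only talent should read test scores in context. A given score is better evidence of talent when it comes from a poor population, so Bayesian admissions appear to favor whichever population is behind. This paper asks when that correction is enough to exclude steady states in which populations differ.

Our starting point is the model of Acharya, Arunachaleswaran, Kannan, Roth and Ziani (2022). An applicant has a *type* $T$, representing talent, and a *wealth* $W$. The university sees the applicant's population and the score $S=\beta T+(1-\beta)W$, and admits when $\mathbb E[\alpha T+(1-\alpha)W\mid S]\ge\tau$. One of their main conclusions is that multiple fixed points require $\alpha<1$, that is, a university with a preference for wealth.

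In their model a population is described by one number, its mean wealth, which a university with $\alpha=1$ subtracts out exactly. When wealth is inherited within families, admissions also change the *shape* of the wealth distribution. The optimal policy need not be a score cutoff, and of two populations, each may be favored at some scores.

We keep their applicants, score and university, and let families move on a *ladder* of wealth classes. The more members of a class are admitted, the more of their children move up a step and the fewer move down. The number of classes, their positions and the mobility rates are arbitrary. Our main result characterizes when $\alpha=1$ guarantees a single fixed point.

1. **Gaussian and Erlang types.** If $T$ is Gaussian, or an affine image of a sum of i.i.d. exponential variables, then every ladder has exactly one fixed point. This holds whenever $\alpha\ge\beta$ (Theorem 1).
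2. **All other types.** For every other non-degenerate type distribution with a finite mean, some threshold and ladder have two attracting fixed points at $\alpha=1$. Their mean wealths can differ by any fraction less than one of the ladder's height (Theorem 2). This covers uniform, logistic and lognormal types, and gamma types of non-integer shape.

Gaussian talent is usually assumed for convenience. Here it is one of the few assumptions under which meritocracy carries a guarantee.

We then consider three interventions.

1. **Changing the score.** If $\beta>\alpha$, multiple fixed points are possible for every type distribution. If $\beta<\alpha$, they are possible for some. If $\beta=\alpha$, they are never possible (Theorem 3).
2. **Fixing the number of seats.** Under the hypotheses of Theorem 1, populations that compete for a fixed number of seats have identical wealth distributions at every fixed point (Corollary 2).
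3. **Updating beliefs slowly.** Under the same hypotheses and a regularity condition, the fixed point is locally attracting if the university revises its beliefs slowly enough (Theorem 4).

### 1.1 Discussion and Limitations

Our characterization concerns fixed points. Uniqueness implies that two populations whose distributions converge must have the same limit. It does not imply convergence, and we prove no global convergence result.

The ladders in Theorem 2 are built for the given type distribution, and may have sparsely populated classes and slow mobility. The theorem identifies when a guarantee exists, and does not say that traps are typical. Two fixed points already occur when a child's mobility depends only on the parent's own class and admission. To make both attracting in general, we let mobility depend nonlinearly on the admission rate of the class.

The restriction to one step per generation is needed (Remark 1). For $\beta<\alpha<1$ we show that Gaussian or Erlang types suffice for uniqueness, and leave open whether they are necessary.

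### 1.2 Related Work

Self-confirming group differences are a classical theme in the theory of statistical discrimination (Arrow, 1973; Coate and Loury, 1993). Antonovics (2006) obtains inferior stationary equilibria from parental investment. Comerford, Rodríguez Mora and Watts (2017) show that better information about either ability or background can increase inequality and reduce mobility. Families in our model make no investment decisions, and their talent never changes.

Heidari and Kleinberg (2021) study a patient planner who allocates opportunities across generations. Pokharel, Sen, Das and Ziani (2025) study meritocratic selection with observed binary types. They find a unique fixed point in their symmetric model, and persistent separation once the leading group receives an affinity advantage. In our model the rules of mobility are the same for all populations, and separation comes from inference.

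Two papers are closest to ours. The first is Acharya et al. (2022). Our model replaces their rule for transmitting wealth and does not contain it. In particular, their multiple fixed points at $\alpha\ge\beta$ do not conflict with Theorem 1, since there a child's wealth depends on the admission rate of the entire population.

The second is Light and Weintraub (2022), whose main uniqueness theorem for mean field equilibria also rests on negative feedback. It assumes a complete ordering of population states along which transitions are monotone. No such ordering is given here, because a change in beliefs can help one class and hurt another. We compare the sign patterns of two distributions instead.

Our tools come from total positivity (Schoenberg, 1951; Karlin, 1968; Pinkus, 2010). Lemma 1 is a form of the known shape-preserving property of normalized totally positive systems (see Goodman, 1996), and we include a proof. The function $H$ in Section 4.3 is a tilted and smoothed version of the zero-bias density of Goldstein and Reinert (1997).

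## 2 Preliminaries

**Definition 1 (Attracting fixed points).** A fixed point of a map is *attracting* if all orbits that start sufficiently close to it stay close and converge to it.

**Definition 2 (Erlang variables).** Let $\Gamma_p$ be a sum of $p\ge1$ independent exponential variables of mean one. We call $t_0+\theta\Gamma_p$ *Erlang* for any $t_0\in\mathbb R$ and $\theta\ne0$.

**Definition 3 (Total positivity).** A matrix is *totally nonnegative* (TN) if all its minors are nonnegative, and *totally positive* (TP) if they are all positive. A function $F$ on $\mathbb R$ is TN or TP if $(F(s_i-x_j))_{i,j}$ is, for all finite increasing sequences $(s_i)$ and $(x_j)$.

**Definition 4 (Sign patterns).** A vector or function *shows* an alternating pattern, such as $(+,-,+)$, if it takes these strict signs at some increasing sequence of arguments. We write $u\preceq v$ if $v$ shows every alternating pattern that $u$ shows.

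The relation $\preceq$ is transitive, and is preserved when both sides are negated.

**Claim 1.** *A finite vector $v$ with $v\preceq -v$ is zero.*

*Proof.* Suppose $v\neq0$. A longest pattern of $v$ starts with the sign of its first nonzero entry, since otherwise it could be extended to the left. So the longest patterns of $v$ and $-v$ have the same length and opposite first signs. ∎

We use the following classical results.

**Fact 1** (Pinkus, 2010, Chapters 2, 3 and 5).

- (a) If $A$ is TN, then $Av$ has no more sign changes than $v$, zeros being ignored. If it has equally many and $Av\ne0$, their first nonzero entries have the same sign. Hence $Av\preceq v$.
- (b) (Fekete) A matrix is TP if all its minors with consecutive rows and consecutive columns are positive.
- (c) Products of TN matrices are TN. The eigenvalues of a square TN matrix are real and nonnegative.

**Fact 2** (Schoenberg, 1951; Karlin, 1968).

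- (a) Gaussian densities are TP. So is the density of the sum of a Gaussian variable and an independent Erlang variable.
- (b) If $H$ is positive, integrable and TN, there is an entire function $\psi$ such that $\int e^{zx}H(x)\,dx=1/\psi(z)$ in a vertical strip around $z=0$.

**Fact 3.** Let $G\not\equiv0$ be smooth, and suppose that $G$ and its derivatives are integrable. Then the functions $w\mapsto G^{(q)}(s-w)$, for distinct pairs $(q,s)$, are linearly independent.

Indeed, the Fourier transform of a linear relation would give a nontrivial exponential polynomial that vanishes on an interval.

## 3 Model

There are wealth classes $w_0<\dots<w_n$. The state of a population is a probability distribution $\mu=(\mu_0,\dots,\mu_n)$ on them. An applicant of class $k$ has wealth $W=w_k+\sigma Z$, where $Z$ is standard normal. The class, $Z$ and the type $T$ are independent, and $T$ has the same distribution in all populations and generations.

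The university knows the state $\mu$ of the applicant's population and observes $S=\beta T+(1-\beta)W$. It admits the applicant if
$$\mathbb E_\mu[\alpha T+(1-\alpha)W\mid S]\ge\tau .$$

**Assumption 1.** Throughout, $0\le\alpha\le1$, $0<\beta<1$ and $\sigma>0$. The type is not constant, and $\mathbb E|T|<\infty$. If $\alpha=1$, then $\tau$ lies strictly between the essential infimum and supremum of $T$.

The last condition only excludes a university that admits everybody or nobody.

Let $r_\mu(w)$ be the admission probability of an applicant whose class is at $w$. This is defined for every real $w$.

**Definition 5 (Ladders).** A *ladder* consists of the classes and continuous functions $U_0,\dots,U_{n-1},D_1,\dots,D_n$ from $[0,1]$ to $[0,1]$, each mapping $(0,1)$ into $(0,1)$. Each $U_k$ is non-decreasing and each $D_k$ is non-increasing. We set $U_n=D_0=0$ and require $U_k+D_k\le1$. The ladder is *affine* if all these functions are affine.

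A child of class $k$ moves up with probability $U_k(r_\mu(w_k))$, moves down with probability $D_k(r_\mu(w_k))$, and otherwise stays. Writing $P(\mu)$ for this transition matrix, the dynamics are
$$\mu^{t+1}=\mu^tP(\mu^t).$$

All populations share the same ladder. Affine ladders arise when a child's move depends only on the parent's class and on whether that parent was admitted. Other ladders allow spillovers within a class. For example, with classes $0,1$ and $U_0(r)=r$, $D_1(r)=1-r$, the next generation's mean wealth is the admitted fraction, as in Acharya et al. (2022).

Since moves are between neighbors, $\mu$ is a fixed point exactly when
$$\mu_k\,U_k(r_\mu(w_k))=\mu_{k+1}\,D_{k+1}(r_\mu(w_{k+1}))\qquad(0\le k<n).\tag{1}$$

**Definition 6 (Wealth traps).** The parameters $(T,\alpha,\beta,\sigma,\tau)$ *permit a wealth trap* if, for every $\varepsilon>0$, there are classes with $w_n-w_0\ge1/\varepsilon$ and distributions $\mu,\nu$ on them such that:

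- their mean wealths differ by at least $(1-\varepsilon)(w_n-w_0)$;
- on some affine ladder, both are fixed points;
- on some ladder, both are attracting fixed points.

## 4 Wealth Dynamics and Their Fixed Points

### 4.1 Computing the Admission Rule

Multiply the type by $\beta/(1-\beta)$ and divide the score by $1-\beta$. This preserves the Gaussian and Erlang families, and all proofs use these units. The score becomes $S=T+W$, and the university's objective becomes
$$\lambda T+(1-\alpha)S,\qquad \lambda=\frac{\alpha-\beta}{\beta}.$$

Let $\varphi$ be the density of $\sigma Z$, and put
$$f(x)=\mathbb E\,\varphi(x-T),\qquad g(x)=\mathbb E[T\varphi(x-T)],\qquad m=g/f.$$
The functions $f$ and $g$ are real analytic and vanish at infinity. The value $m(x)$ is the mean of the type distribution reweighted by $e^{xt/\sigma^2-t^2/(2\sigma^2)}$. Hence $m$ increases strictly from the essential infimum of $T$ to its essential supremum.

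For a function $F$ and a finitely supported measure $\mu$, write $F_\mu(s)=\sum_w\mu(\{w\})F(s-w)$. For nonzero $\mu\ge0$, the posterior mean type at score $s$ is $g_\mu(s)/f_\mu(s)$. It is a weighted average of the values $m(s-w)$ over the support of $\mu$. The admission margin, the policy and the admission rate are
$$\Omega_\mu(s)=\lambda\frac{g_\mu(s)}{f_\mu(s)}+(1-\alpha)s-\tau,\qquad a_\mu=\mathbf 1\{\Omega_\mu\ge0\},\qquad r_\mu(w)=\int a_\mu(s)f(s-w)\,ds .$$
None of them changes when $\mu$ is multiplied by a positive constant, so we often leave measures unnormalized.

**Claim 2.**

- *(a) The function $r_\mu$ is real analytic. If $f_{\mu^j}\to f_\mu$ and $g_{\mu^j}\to g_\mu$ pointwise, then $r_{\mu^j}\to r_\mu$ uniformly on compact sets.*
- *(b) Suppose $\alpha\ge\beta$ and fix the classes. There is a compact interval such that every $\Omega_\mu$ is negative to its left and positive to its right. In particular, $\Omega_\mu$ has finitely many zeros and $0<r_\mu<1$.*

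The proof is in Appendix A.1. Part (a) applies when we perturb masses slightly, and when we add an atom of bounded mass whose position tends to infinity. With Brouwer's theorem, it shows that every ladder has a fixed point.

### 4.2 When the Fixed Point Is Unique

**Theorem 1.** *Suppose $T$ is Gaussian or Erlang and $\alpha\ge\beta$. Then every ladder has exactly one fixed point.*

For these types, the posterior mean depends on $\mu$ only through a logarithmic derivative.

**Claim 3.** *If $T$ is Gaussian or Erlang, then $f$ is TP. Moreover, there are a smooth TP density $F$ and a smooth function $h$ on an interval, with $h'<0$, such that $g_\mu/f_\mu=h(F_\mu'/F_\mu)$ for all $\mu$.*

*Proof.* If $T\sim\mathcal N(t_0,\gamma^2)$, integration by parts gives $g=t_0f-\gamma^2f'$. Take $F=f$ and $h(y)=t_0-\gamma^2y$.

If $T=t_0+\theta\Gamma_p$, let $F$ be the density of $t_0+\theta\Gamma_{p+1}+\sigma Z$. The identity $\mathbb E[\Gamma_p\,\phi(\Gamma_p)]=p\,\mathbb E\,\phi(\Gamma_{p+1})$, valid for bounded $\phi$, gives $g=t_0f+p\theta F$. Since $F(x)=\int_0^\infty f(x-\theta u)e^{-u}du$, integration by parts gives $f=F+\theta F'$. Take $h(y)=t_0+p\theta/(1+\theta y)$ on $\{1+\theta y>0\}$.

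In both cases total positivity follows from Fact 2(a). ∎

For $\mu$ with full support, define
$$\pi_j(s)=\frac{\mu_jF(s-w_j)}{F_\mu(s)},\qquad \Pi_k(s)=\sum_{j>k}\pi_j(s)\quad(0\le k<n).$$

**Lemma 1.** *For all $s_1<\dots<s_d$, the matrix $(\Pi_k'(s_i))_{i,k}$ is TN.*

*Proof.* Take a grid $t_0<\dots<t_N$ and let $B_{ik}=\Pi_k(t_{i+1})-\Pi_k(t_i)$. Consider a minor of $B$ with consecutive rows $i,\dots,i+q-1$ and columns $k_1<\dots<k_q$. It equals the determinant with rows
$$\big(1,\Pi_{k_1}(t),\dots,\Pi_{k_q}(t)\big),\qquad t=t_i,\dots,t_{i+q}.$$

Going from left to right, subtract from each column the next one. The columns become the sums of $\pi_j(t)$ over $q+1$ consecutive nonempty blocks of indices. By multilinearity, the determinant is a sum of minors of the TP matrix $(\pi_j(t_i))$, so it is positive. By Fact 1(b), $B$ is TP.

Now use the grid formed by the points $s_i$ and $s_i+\delta$. Keep the rows for the intervals $[s_i,s_i+\delta]$, divide by $\delta$, and let $\delta\to0$. ∎

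*Proof of Theorem 1.* Let $\mu$ and $\nu$ be fixed points. Both have full support, by (1) and Claim 2(b). Put
$$\ell_k=\nu_k/\mu_k,\qquad \Delta_k=\ell_{k+1}-\ell_k,\qquad R=r_\nu-r_\mu,\qquad Q=(F_\nu/F_\mu)'.$$
We follow the difference between the two populations once around the feedback loop, and show that
$$\Delta\ \preceq\ R\ \preceq\ a_\nu-a_\mu\ \preceq\ -Q\ \preceq\ -\Delta .\tag{2}$$

*Mobility.* By (1),
$$\frac{\ell_{k+1}}{\ell_k}=\frac{U_k(r_\nu(w_k))}{U_k(r_\mu(w_k))}\cdot\frac{D_{k+1}(r_\mu(w_{k+1}))}{D_{k+1}(r_\nu(w_{k+1}))}.$$
So if $\Delta_k\neq0$, then $R$ has the sign of $\Delta_k$ at some $x_k\in\{w_k,w_{k+1}\}$. The points $x_k$ are non-decreasing in $k$, and points at which $R$ has opposite signs are distinct. This gives the first relation.

*Admission rates.* By Claim 2(b), $a_\nu-a_\mu$ is constant on each of finitely many consecutive open intervals $I_j$ that cover all but finitely many points. For increasing $(x_i)$, the matrix with entries $\int_{I_j}f(s-x_i)\,ds$ is TP, because its minors are integrals of minors of $f$. Fact 1(a) gives the second relation.

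*Inference.* Suppose $a_\nu(s)>a_\mu(s)$. Then $\Omega_\nu(s)>\Omega_\mu(s)$. Since $\lambda\ge0$ and $h$ is decreasing, $F_\nu'/F_\nu<F_\mu'/F_\mu$ at $s$, which means $Q(s)<0$. The opposite case is symmetric. This gives the third relation.

*Beliefs.* Summation by parts gives
$$F_\nu/F_\mu=\sum_j\ell_j\pi_j=\ell_0+\sum_k\Delta_k\Pi_k.$$
Thus $Q=\sum_k\Delta_k\Pi_k'$, and $Q\preceq\Delta$ by Lemma 1 and Fact 1(a).

This proves (2). By Claim 1, $\Delta=0$, and so $\mu=\nu$. ∎

**Remark 1.** Theorem 1 fails if families can move two steps. Take a centered Gaussian type, $\alpha=1$, $\tau=0$ and classes $-L,0,L$. In the state $(q,1-2q,q)$, let $r(q)$ be the admission rate of the bottom class. By symmetry the top class has rate $1-r(q)$. As $L\to\infty$, we have $r(0)\to0$ and $r(1/2)\to1/2$. So for large $L$ there are $0<q<q'<1/2$ with $r(q)<r(q')$.

Let a bottom class with admission rate $r$ move to the top with probability $A(r)$ and to the middle with probability $1/2-A(r)$. Let the top class move down in the same way, with $A(1-r)$ in place of $A(r)$. Let the middle class move to each side with probability $\delta$. The state is fixed when $A(r(q))=1/2-\delta(1-2q)/q$. For small $\delta$, a non-decreasing $A$ satisfies this at both $q$ and $q'$.

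### 4.3 When There Are Multiple Fixed Points

We begin with an example that can be checked by hand.

**Example 1.** Let $\alpha=1$, $\beta=1/2$ and $\tau=1/2$, and consider the limiting case $\sigma=0$. The type equals $0,1,2$ with probabilities $17/20,\ 1/20,\ 2/20$, and the classes are $0,1,2$. The ladder is affine, with $U_0(r)=U_1(r)=r/2$, $D_1=1/2$ and $D_2=1/40$.

The university rejects $T+W=0$ and admits $T+W\ge3$. It admits $T+W=1$ when $\mu_0\ge17\mu_1$, and $T+W=2$ when $6\mu_0+\mu_1\ge17\mu_2$. Both of the following states satisfy (1).

| State | Score 1 | Score 2 | $r(0)$ | $r(1)$ | Mean wealth |
|---|---|---|---|---|---|
| $(20,1,19)/40$ | admit | reject | $1/20$ | $19/20$ | $39/40$ |
| $(10,1,3)/14$ | reject | admit | $2/20$ | $3/20$ | $1/2$ |

Near each state the policy is constant, so the dynamics are those of a fixed irreducible aperiodic Markov chain. Both states are therefore attracting.

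The type distribution in this example is irregular. The next theorem shows that smoothness and log-concavity do not prevent the same outcome.

Call $\tau$ a *tilted mean* if there is a real $\kappa$ with $\mathbb E[(1+|T|)e^{\kappa T}]<\infty$ and $\mathbb E[(T-\tau)e^{\kappa T}]=0$. The mean $\mathbb ET$ is always a tilted mean. If $T$ has all exponential moments, every threshold allowed by Assumption 1 at $\alpha=1$ is one.

**Theorem 2.** *Suppose $\alpha=1$ and $T$ is neither Gaussian nor Erlang. Then for every $\beta$ and $\sigma$, some threshold $\tau$ permits a wealth trap. Moreover, all but at most two tilted means do.*

**Corollary 1 (Characterization).** *Let $\alpha=1$, and fix $\beta$ and $\sigma$. The following are equivalent.*

1. *The type is Gaussian or Erlang.*
2. *For every threshold, every ladder has a single fixed point.*
3. *For every threshold, every affine ladder has a single fixed point.*
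4. *For every threshold, no ladder has two attracting fixed points.*

The corollary is immediate from Theorems 1 and 2. We prove Theorem 2 through three lemmas. The first removes the ladder from the problem, and holds for all $\alpha$.

**Definition 7 (Self-confirming pairs).** Let $\mu,\nu$ be positive measures with the same finite support $w_0<\dots<w_n$. Put $\ell_k=\nu_k/\mu_k$ and $R=r_\nu-r_\mu$. The pair is *self-confirming* if $R\not\equiv0$ and, whenever $\ell_{k+1}\ne\ell_k$, the function $R$ has the sign of $\ell_{k+1}-\ell_k$ somewhere in $(w_k,w_{k+1})$.

**Lemma 2.** *If there is a self-confirming pair, the parameters permit a wealth trap.*

The proof is in Appendix A.2.

Now let $\alpha=1$. Rescaling $\tau$ together with the type, we may take $\lambda=1$. Put $G=g-\tau f$, so that the university admits when $G_\mu\ge0$. For a tilted mean $\tau$ with parameter $\kappa$, define
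$$H(x)=\int_x^\infty e^{\kappa y}G(y)\,dy .$$
We have $\int e^{\kappa y}G(y)\,dy=e^{\sigma^2\kappa^2/2}\,\mathbb E[(T-\tau)e^{\kappa T}]=0$. Also, $G=(m-\tau)f$ changes sign once, from negative to positive. So $H$ is positive and tends to zero at $\pm\infty$.

**Lemma 3.** *If $H$ is not TN, there is a self-confirming pair.*

*Proof Sketch.* If classes had density proportional to $e^{-\kappa w}$, the university would be indifferent at every score. A vanishing minor of $H$ gives a reweighting of this density that preserves indifference at as many scores as the reweighting has jumps. We use this degeneracy to build a finite distribution on which the reweighting changes decisions at those scores in any way we choose. We choose changes that sustain the reweighting. The full proof is in Appendix A.3. ∎

**Lemma 4.** *If $H$ is TN for a tilted mean with parameter $\kappa$, then $\mathbb Ee^{zT}$ is finite for real $z$ near $\kappa$. If $H$ is TN for three different tilted means, then $T$ is Gaussian or Erlang.*

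*Proof.* Suppose $H$ is TN. Its $2\times2$ minors show that it is log-concave. Since it tends to zero at both ends, it decays exponentially. On each tail $G$ has constant sign, so Tonelli's theorem gives $\int e^{zy}|G(y)|\,dy<\infty$ for real $z$ near $\kappa$. Outside a compact set, $|G|$ is at least a positive constant times $f$. Hence $M(z)=\mathbb Ee^{zT}$ is finite near $\kappa$.

For complex $z$ near $\kappa$, integration by parts gives
$$e^{\sigma^2z^2/2}\big(M'(z)-\tau M(z)\big)=\int e^{zx}G(x)\,dx=(z-\kappa)\int e^{(z-\kappa)x}H(x)\,dx .$$
By Fact 2(b), there is an entire function $\psi_\tau$ with
$$M'(z)-\tau M(z)=\frac{z-\kappa}{\psi_\tau(z)} .\tag{3}$$
This identity extends to the whole open vertical strip on which $M$ converges.

Suppose (3) holds for three values of $\tau$. Subtracting two of the identities shows that $M$ extends meromorphically to $\mathbb C$, and all three then hold there. Let $J=M'/M$. If $J(z)=\tau$, then $z$ is neither a zero nor a pole of $M$, so (3) forces $z=\kappa$. This solution is simple, because $J'(\kappa)$ is the variance of the tilted type.

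Thus $J$ takes each of three values exactly once in $\mathbb C$. By Picard's great theorem, a transcendental meromorphic function takes all but at most two values infinitely often. So $J$ is rational. If its degree exceeded one, each of the three values would also have to be taken at infinity. So its degree is one.

Since $J$ is real and increasing on a real interval,
$$J(z)=t_0+\gamma^2z\qquad\text{or}\qquad J(z)=t_0+\frac{p}{z_0-z},$$
with real parameters and $\gamma,p>0$. In the second case $p$ is an integer, because the logarithmic derivative of a meromorphic function has integer residues.

The open interval on which $M$ converges has $0$ in its closure, and $M(z)\to1$ as $z\to0$ within it. Integrating $J$ gives $M(z)=e^{t_0z+\gamma^2z^2/2}$ in the first case. In the second it gives $z_0\neq0$ and $M(z)=e^{t_0z}(1-z/z_0)^{-p}$, with $z/z_0<1$ on the interval. These are the Gaussian and Erlang moment generating functions, and agreement on an interval determines the distribution. ∎

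*Proof of Theorem 2.* By Lemma 4, $H$ is TN for at most two tilted means. By Lemmas 3 and 2, every other tilted mean permits a wealth trap. It remains to find one. If $H$ is not TN for $\tau=\mathbb ET$, take that threshold. Otherwise Lemma 4 shows that $M$ is finite near zero, so there are infinitely many tilted means. ∎

## 5 Interventions

### 5.1 Choosing the Scoring Rule

Acharya et al. (2022) show that, in their model, moving $\beta$ towards $\alpha$ brings the attracting fixed points closer together. On a ladder, alignment is the only choice of $\beta$ that guarantees a single fixed point without knowledge of the type distribution.

**Theorem 3.** *Fix $\alpha$ and $\sigma$.*

1. *If $\beta>\alpha$, every type distribution and threshold permit a wealth trap.*
2. *If $\beta=\alpha$, every ladder has a single fixed point, for every type distribution and threshold.*
3. *If $\beta<\alpha$, every ladder has a single fixed point for Gaussian and Erlang types. However, some four-point type distribution and threshold permit a wealth trap.*

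*Proof Sketch.* The sign of $\lambda$ decides whether a wealthier population is treated more or less generously at a given score. If $\beta>\alpha$ it is treated more generously, and two classes already give a self-confirming pair. If $\beta=\alpha$ the policy ignores the population. If $\beta<\alpha$ we adapt Example 1. The full proof is in Appendix B.1. ∎

For Gaussian and Erlang types, the guarantee therefore holds exactly when $\beta\le\alpha$. A university may value wealth without losing it. A reform that makes the test reflect talent more strongly loses it once $\beta$ exceeds $\alpha$.

### 5.2 Fixing the Number of Seats

Suppose finitely many populations of arbitrary positive sizes apply together. The university admits a fixed fraction, strictly between zero and one, of all applicants. It takes those with the highest posterior objective.

**Corollary 2.** *Suppose $T$ is Gaussian or Erlang and $\alpha\ge\beta$. At every fixed point of the joint dynamics, all populations have the same wealth distribution.*

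*Proof.* In each population the posterior objective is a non-constant analytic function of the score, so ties have probability zero. The university therefore uses a common threshold, which satisfies Assumption 1. At a joint fixed point, each population is at a fixed point for that threshold. Theorem 1 applies. ∎

### 5.3 Slowing the Update of Beliefs

Negative feedback can overshoot. With two classes and $\alpha>\beta$, a steep $U_0$ can give the update map slope less than $-1$ at its fixed point. Suppose instead that the university acts on a running average $b^t$ of past wealth distributions:
$$\mu^{t+1}=\mu^tP(b^t),\qquad b^{t+1}=(1-\eta)b^t+\eta\mu^t .\tag{4}$$

**Theorem 4.** *Suppose $T$ is Gaussian or Erlang and $\alpha\ge\beta$, and let $\mu^*$ be the fixed point of a ladder. Suppose the $U_k$ and $D_k$ are continuously differentiable and all zeros of $\Omega_{\mu^*}$ are simple. Then $(\mu^*,\mu^*)$ is attracting for (4) for all sufficiently small $\eta>0$.*

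*Proof Sketch.* The derivative of long-run wealth with respect to beliefs is, in suitable coordinates, the negative of a TN matrix. Its eigenvalues are therefore real and nonpositive. They may be large, but slow averaging damps them. The full proof is in Appendix B.2. ∎

## References

- K. Acharya, E. R. Arunachaleswaran, S. Kannan, A. Roth and J. Ziani (2022). Wealth dynamics over generations: Analysis and interventions. arXiv:2209.07375.
- K. Antonovics (2006). Statistical discrimination and intergenerational income mobility. Working paper, University of California, San Diego.
- K. Arrow (1973). The theory of discrimination. In *Discrimination in Labor Markets*. Princeton University Press.
- S. Coate and G. Loury (1993). Will affirmative-action policies eliminate negative stereotypes? *American Economic Review* 83.
- D. Comerford, J. V. Rodríguez Mora and M. J. Watts (2017). The rise of meritocracy and the inheritance of advantage. Strathclyde Discussion Papers in Economics 17-16.
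- L. Goldstein and G. Reinert (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability* 7.
- T. N. T. Goodman (1996). Total positivity and the shape of curves. In *Total Positivity and Its Applications*. Kluwer.
- H. Heidari and J. Kleinberg (2021). Allocating opportunities in a dynamic model of intergenerational mobility. arXiv:2101.08451.
- S. Karlin (1968). *Total Positivity*, Volume I. Stanford University Press.
- B. Light and G. Y. Weintraub (2022). Mean field equilibrium: Uniqueness, existence, and comparative statics. *Operations Research* 70. arXiv:1903.02273.
- A. Pinkus (2010). *Totally Positive Matrices*. Cambridge University Press.
- G. Pokharel, D. Sen, S. Das and J. Ziani (2025). Fixed points and stochastic meritocracies: A long-term perspective. arXiv:2510.07478.
- I. J. Schoenberg (1951). On Pólya frequency functions I. *Journal d'Analyse Mathématique* 1.

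## A Omitted Proofs for Section 4

### A.1 Proof of Claim 2

(a) The function $r_\mu$ is the convolution of a bounded function with a Gaussian density, so it is analytic.

The analytic function $\Omega_\mu$ is not constant. Indeed, $T$ and $W$ are independent and non-degenerate, so each has positive covariance with $\arctan(T+W)$. The objective is a nonzero nonnegative combination of them, so it too has positive covariance with $\arctan S$. Its conditional mean given $S$ therefore cannot be constant.

Hence $\Omega_\mu\ne0$ almost everywhere, and $a_{\mu^j}\to a_\mu$ almost everywhere. Dominated convergence gives $r_{\mu^j}\to r_\mu$ pointwise. All these functions have Lipschitz constant at most $\int|f'|$, so the convergence is uniform on compact sets.

(b) We have $m(s-w_n)\le g_\mu(s)/f_\mu(s)\le m(s-w_0)$, where $m$ is increasing, and $\lambda\ge0$. If $\alpha<1$, it follows that $\Omega_\mu(s)\to\pm\infty$ as $s\to\pm\infty$, uniformly in $\mu$. If $\alpha=1$, the required signs follow from Assumption 1 and the limits of $m$. The last assertions follow from analyticity and $f>0$. ∎

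### A.2 Proof of Lemma 2

**Enlarging the gap.** Normalize $\mu$ and $\nu$. Since $R$ is analytic and not identically zero, $R(x^*)\ne0$ for some $x^*>w_n$. Definition 7 is symmetric in $\mu$ and $\nu$, so we may assume $R(x^*)>0$. Consider
$$(1-\varepsilon)\mu+\varepsilon\delta_L\qquad\text{and}\qquad\varepsilon\nu+(1-\varepsilon)\delta_L,$$
where $\delta_L$ is a unit mass at $L>x^*$.

For small $\varepsilon$, the likelihood ratio increases from $w_n$ to $L$. Its other increments keep their signs. As $L\to\infty$, the admission rates tend to $r_\mu$ and $r_\nu$ by Claim 2(a). So the new pair is self-confirming for large $L$. The difference of its means, divided by $L-w_0$, tends to $1-2\varepsilon$. As $\varepsilon$ is arbitrary, this gives the required height and gap. We rename this pair $(\mu,\nu)$.

**Subdividing the steps.** Whenever $\ell_{k+1}\ne\ell_k$, choose a non-degenerate closed interval inside $(w_k,w_{k+1})$ on which $R$ has the sign of $\ell_{k+1}-\ell_k$. For some $b>0$,
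$$\left|\log\frac{1+r_\nu}{1+r_\mu}\right|\ge2b$$
on all these intervals.

Insert $N$ new classes in each interval, and give each of them mass $\delta$ under $\mu$. Choose their masses under $\nu$ so that $\log\ell$ equals $\log\ell_k$ at the first new class, and then moves in $N$ equal steps to $\log\ell_{k+1}$ at $w_{k+1}$. First take $N$ so large that all steps are smaller than $b$ in absolute value. Then take $\delta$ small, and normalize.

The means change arbitrarily little, and by Claim 2(a) so do the admission rates. After reindexing, every ratio $\ell_{k+1}/\ell_k$ therefore lies between $1$ and $(1+r_\nu(w_k))/(1+r_\mu(w_k))$, endpoints included.

**Choosing the ladder.** By the intermediate value theorem, there are $\rho_k\in[0,1]$ with
$$\frac{\ell_{k+1}}{\ell_k}=\frac{1+\rho_kr_\nu(w_k)}{1+\rho_kr_\mu(w_k)}.$$
Set
$$U_k(r)=c_k(1+\rho_kr),\qquad D_{k+1}\equiv\frac{\mu_k}{\mu_{k+1}}U_k(r_\mu(w_k)),$$
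with $c_k>0$ so small that all these functions are at most $1/3$. This ladder is affine, and both $\mu$ and $\nu$ satisfy (1).

Finally, replace each $U_k$ by a continuous non-decreasing function with values in $(0,1/3]$ that has the same values at $r_\mu(w_k)$ and $r_\nu(w_k)$ and is constant near each. Both distributions remain fixed. Near each of them, the update is multiplication by one fixed irreducible aperiodic stochastic matrix. Such a matrix does not increase the $\ell^1$ distance to its stationary distribution, and its iterates drive that distance to zero. So both fixed points are attracting. ∎

### A.3 Proof of Lemma 3

**Step 1: a vanishing minor.** Some $d\times d$ minor $\det(H(s_i-x_j))$ is negative. The minor with $s_i=x_i=iL$ tends to $H(0)^d>0$ as $L\to\infty$. The set of pairs of increasing sequences is connected. So there are $s_1<\dots<s_d$, $x_1<\dots<x_d$ and $u\ne0$ with
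$$\sum_ju_jH(s_i-x_j)=0\quad\text{for all }i.$$

Put $c(w)=\sum_ju_j\mathbf 1\{w>x_j\}$. Substituting $y=s_i-w$ gives
$$\int c(w)G(s_i-w)e^{-\kappa w}dw=-e^{-\kappa s_i}\sum_ju_jH(s_i-x_j)=0.\tag{5}$$
For every $s$ and every $q\ge0$, integration by parts gives
$$\int G^{(q)}(s-w)e^{-\kappa w}dw=(-\kappa)^qe^{-\kappa s}\int e^{\kappa y}G(y)\,dy=0.\tag{6}$$
These integrals converge absolutely, because $G^{(q)}(y)=\mathbb E[(T-\tau)\varphi^{(q)}(y-T)]$ and $\mathbb E[(1+|T|)e^{\kappa T}]<\infty$.

**Step 2: interpolation by nonnegative measures.** Take finitely many distinct functions of $w$ of the forms $G^{(q)}(s-w)$ and $c(w)G(s_i-w)$. We claim that there is a finite set $X$ such that *any* list of values for their integrals is attained by a nonnegative measure on $X$. Moreover, $X$ can avoid any given finite set.

Let $V(w)$ be the vector of these functions. Consider the convex cone generated by the vectors $V(w)$, where $w$ avoids the given set and the $x_j$. If this cone is not the whole space, some $\xi\ne0$ satisfies $\langle\xi,V(w)\rangle\ge0$ for all such $w$. By (5) and (6), this function has integral zero against $e^{-\kappa w}$. So it vanishes away from finitely many points.

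Write it as $P_1+cP_2$, where $P_1$ and $P_2$ collect the two kinds of terms and are analytic. The function $c$ takes at least two different values on open intervals. Therefore $P_1\equiv P_2\equiv0$, and Fact 3 gives $\xi=0$, a contradiction.

So the cone is the whole space. Finitely many of its generators suffice to express the coordinate vectors and their negatives, and these give $X$.

**Step 3: placing tangencies.** Obtain $X$, avoiding the $x_j$, for the functions $G^{(q)}(s_i-w)$ with $q\le2$ and the functions $c(w)G(s_i-w)$.

The function $y\mapsto\det(f(s_i-y_j))$ is analytic, and by Fact 3 it is not identically zero. Choose $y_1<\dots<y_d$ at which it is nonzero, with each $y_j$ so close to $x_j$ that the closed interval between them misses $X$. Move the jumps of $c$ from the $x_j$ to the $y_j$. This leaves $c$ unchanged on $X$.

Since $(f(s_i-y_j))$ is invertible, there is a vector $v$ with
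$$u_j\sum_iv_if(s_i-y_j)>0\quad\text{whenever }u_j\neq0.\tag{7}$$
This is an open condition, so we may take every $v_i\neq0$. Choose a nonnegative measure $\mu$ on $X$ such that, for all $i$,
$$G_\mu(s_i)=G_\mu'(s_i)=0,\qquad G_\mu''(s_i)=-2\operatorname{sgn}v_i,\qquad G_{c\mu}(s_i)=v_i|v_i|.\tag{8}$$
In particular $\mu\neq0$, so $G_\mu$ has finitely many zeros by Claim 2(b).

**Step 4: making the other zeros simple.** Apply Step 2 again, using only functions of the first kind. It gives a finitely supported measure $\chi\ge0$, with no atom at any $y_j$, such that $G_\chi=G_\chi'=G_\chi''=0$ at each $s_i$ and $G_\chi=1$ at every other zero of $G_\mu$.

Consider a zero of $G_\mu+tG_\chi$ other than the $s_i$. There $G_\chi\ne0$, since otherwise $G_\mu$ would vanish too and we would have $G_\chi=1$. So this zero solves $-G_\mu/G_\chi=t$. It is simple unless $t$ is a critical value of $-G_\mu/G_\chi$.

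By Sard's theorem, we can choose a non-critical $t>0$ as small as we wish. Replace $\mu$ by $\mu+t\chi$, and redefine $v$ by the last equation in (8). For small $t$, both (7) and (8) still hold. Now all zeros of $G_\mu$ other than the $s_i$ are simple.

**Step 5: the second population.** Let $\nu=(1+\eta c)\mu$ for small $\eta>0$, so that $G_\nu=G_\mu+\eta G_{c\mu}$. By Claim 2(b), the two policies agree outside a compact interval independent of $\eta$. Inside it, they can differ only where $|G_\mu|\le\eta|G_{c\mu}|$. Such scores lie within $O(\eta)$ of a simple zero or within $O(\sqrt\eta)$ of some $s_i$.

By (8), for fixed $z$ and $\eta\to0$,
$$\frac{G_\mu(s_i+\sqrt\eta\,z)}{\eta}\to-\operatorname{sgn}(v_i)\,z^2,\qquad\frac{G_\nu(s_i+\sqrt\eta\,z)}{\eta}\to\operatorname{sgn}(v_i)\,(v_i^2-z^2).$$
So $(a_\nu-a_\mu)(s_i+\sqrt\eta\,z)\to\operatorname{sgn}(v_i)\mathbf 1\{|z|<|v_i|\}$ for almost every $z$. Dominated convergence gives, for each $w$,
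$$R(w)=2\sqrt\eta\sum_iv_if(s_i-w)+o(\sqrt\eta).$$

By (7), for small $\eta$ the value $R(y_j)$ has the sign of $u_j$ whenever $u_j\ne0$. In particular $R\not\equiv0$. For consecutive atoms of $\mu$,
$$\ell_{k+1}-\ell_k=\eta\sum_{j:\ w_k<y_j<w_{k+1}}u_j.$$
If this sum is nonzero, one of its terms has the same sign, and so does $R$ at the corresponding $y_j$. The pair is self-confirming. ∎

## B Omitted Proofs for Section 5

### B.1 Proof of Theorem 3

**The case $\beta>\alpha$.** Here $\lambda<0$ and $\alpha<1$. For a unit mass at $w$,
$$\Omega_{\delta_w}(w+x)=\Omega_{\delta_0}(x)+(1-\alpha)w.$$
By Appendix A.1, $\Omega_{\delta_0}$ is not constant. So we can choose $w_0$ such that $\Omega_{\delta_{w_0}}$ takes both signs. For any $w_1>w_0$,
$$\Omega_{\delta_{w_1}}(s)-\Omega_{\delta_{w_0}}(s)=\lambda\big(m(s-w_1)-m(s-w_0)\big)>0.$$

Thus $a_{\delta_{w_1}}\ge a_{\delta_{w_0}}$, with strict inequality on a nonempty open set. It follows that $r_{\delta_{w_1}}>r_{\delta_{w_0}}$ everywhere. By Claim 2(a), the pair $\mu=\delta_{w_0}+\eta\delta_{w_1}$, $\nu=\eta\delta_{w_0}+\delta_{w_1}$ is self-confirming for small $\eta>0$. Lemma 2 applies.

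**The case $\beta=\alpha$.** Here $\lambda=0$, so $P(\mu)$ does not depend on $\mu$. It is irreducible by Claim 2(b), and so has a single stationary distribution.

**The case $\beta<\alpha$.** The first assertion is Theorem 1. For the second, take $\tau=0$. The university admits when $\mathbb E[T\mid S=s]+as\ge0$, where $a=(1-\alpha)/\lambda\ge0$.

Take classes $0,L,3L$ with $L$ large. Let $T$ take the four values $1,\ 2,\ 1-L,\ 2-3L$ with positive probabilities, and let $\Pr[T=2]>\Pr[T=1]$.

First set $\sigma=0$. Only two scores can come from more than one class. Score $1$ comes from classes $0$ and $L$, and score $2$ comes from classes $0$ and $3L$. For large $L$, the decision at every other attainable score is strict and independent of the class weights. At each of the two shared scores, $T+as$ is positive for class $0$ and negative for the other class. So there are constants $c_1,c_2>0$ such that score $i\in\{1,2\}$ is admitted exactly when $\mu_i/\mu_0\le c_i$.

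Take $\mu=(1,\ c_1/2,\ 2c_2)$ and $\nu=(1,\ 2c_1,\ c_2/2)$, so that $\ell=(1,4,1/4)$. Under $\mu$ the university admits score $1$ and rejects score $2$. Under $\nu$ it does the reverse. Hence
$$R(0)=\Pr[T=2]-\Pr[T=1]>0,\qquad R(L)=-\Pr[T=1-L]<0.$$

For an attainable score $s$ and fixed $z$, the posterior at $s+\sigma z$ converges to the noiseless posterior at $s$ as $\sigma\to0$. All the decisions above are strict, so by dominated convergence both inequalities hold for small $\sigma>0$. For such $\sigma$ the function $R$ is continuous, and the inequalities also hold slightly to the right of $0$ and $L$. The pair is self-confirming.

Since $\tau=0$, multiplying the type, the classes and $\sigma$ by a common factor gives an example for any prescribed $\sigma$. Lemma 2 completes the proof. ∎

### B.2 Proof of Theorem 4

Let $\Psi(b)$ be the stationary distribution of $P(b)$. Near $\mu^*$, use the coordinates $z_k=\log(b_{k+1}/b_k)$. The derivative of $\log F_b(s)$ with respect to $z_k$ is $\Pi_k(s)$ plus a term independent of $s$. So the derivative of $F_b'(s)/F_b(s)$ with respect to $z_k$ is $\Pi_k'(s)$.

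Let $s_1<\dots<s_d$ be the zeros of $\Omega_{\mu^*}$. By the implicit function theorem and Claim 2(b), they move smoothly with $b$ and no new zeros appear. By Claim 3, at $b=\mu^*$,
$$\frac{\partial r_b(w)}{\partial z_k}=-\sum_i f(s_i-w)\,\omega_i\,\Pi_k'(s_i),\qquad \omega_i=\frac{\lambda\,\big|h'\big(F'_{\mu^*}(s_i)/F_{\mu^*}(s_i)\big)\big|}{|\Omega_{\mu^*}'(s_i)|}\ge0 .$$

The $k$th coordinate of $\Psi(b)$ is $\log U_k(r_b(w_k))-\log D_{k+1}(r_b(w_{k+1}))$. Hence the Jacobian of $\Psi$ is $-A$, where
$$A=C\cdot\big(f(s_i-w_j)\big)_{j,i}\cdot\operatorname{diag}(\omega)\cdot\big(\Pi_k'(s_i)\big)_{i,k}.$$
Here $C$ is bidiagonal, with nonnegative entries $C_{kk}=U_k'/U_k$ and $C_{k,k+1}=-D_{k+1}'/D_{k+1}$. Every factor is TN, the last by Lemma 1. By Fact 1(c), the eigenvalues of $\Psi'(\mu^*)$ are real and nonpositive. They do not depend on the coordinates, since $\Psi(\mu^*)=\mu^*$.

Now work on the space of vectors with sum zero. Let $\mathcal P$ be the map $x\mapsto xP(\mu^*)$. Its spectral radius is less than one, because the chain is irreducible and has a positive holding probability at class $0$. Let $\mathcal N$ be the derivative of $b\mapsto\mu^*P(b)$ at $\mu^*$. Differentiating $\Psi(b)=\Psi(b)P(b)$ gives $\Psi'(\mu^*)=(I-\mathcal P)^{-1}\mathcal N$. The linearization of (4) is
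$$(x,y)\mapsto\big(\mathcal Px+\mathcal Ny,\ \eta x+(1-\eta)y\big).$$

As $\eta\to0$, each of its eigenvalues approaches either the spectrum of $\mathcal P$ or $1$. Those of the first kind lie inside the unit disc for small $\eta$. For an eigenvalue $\zeta$ of the second kind, eliminating $x$ shows that $(\zeta-1)/\eta$ is an eigenvalue of $(\zeta I-\mathcal P)^{-1}\mathcal N-I$. This operator tends to $\Psi'(\mu^*)-I$, whose eigenvalues are real and at most $-1$.

Therefore $\zeta=1-\eta(1+a+o(1))$ for some eigenvalue $a\ge0$ of $A$. For small $\eta$, all eigenvalues lie strictly inside the unit disc, and the fixed point is attracting. ∎
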